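# (α, k)-anonymity is NP-hard: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract** The (α, k)-anonymity model protects both the identity of an individual and the link to a sensitive value. Wong, Li, Fu and Wang proved that optimal (α, k)-anonymization is NP-hard for a binary alphabet. Their proof takes α = 0.5 and k = 12 and relies on Holyer's theorem on edge partitions into cliques. We give a short proof directly from 3-dimensional matching, with no graph gadgets. It applies to all fixed α and k with 3 ≤ ⌈αk⌉ < k, which includes the original pair. We also describe a separate reduction that covers every fixed k ≥ 3 and 0 < α < 1.

**Keywords:** privacy, anonymity, local recoding, NP-hardness, exact cover

## 1 Introduction

A table of personal records is often modified before it is published. In the (α, k)-anonymity model of Wong, Li, Fu and Wang [11], each record must be hidden in a group of at least k indistinguishable records, of which at most a fraction α (rounded up) are sensitive. The publisher wants to achieve this by suppressing as few entries as possible.

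For example, Table 1 has six binary identifying attributes. We can read each record as a subset of {1, …, 6}. The sensitive records are the six singletons, and the others are copies of {1,2,3}, {4,5,6} and {2,3,4}. Table 2 is a (0.5, 6)-anonymous version with 36 suppressions.

| Quasi-identifier | Sensitive | Copies |
|---|---|---|
| `100000`, `010000`, …, `000001` | yes | 1 each |
| `111000` | no | 12 |
| `000111` | no | 12 |
| `011100` | no | 12 |

**Table 1** A Raw Data Set

| Quasi-identifier | Sensitive records | Other records |
|---|---|---|
| `***000` | 3 | 3 |
| `000***` | 3 | 3 |
| `111000` | 0 | 9 |
| `000111` | 0 | 9 |
| `011100` | 0 | 12 |

**Table 2** A (0.5, 6)-anonymous Version of Table 1

This solution exists because {1,2,3} and {4,5,6} partition the six elements. Our proof consists of showing that a solution this cheap can only come from such a partition.

The proof of Theorem 1 in [11] takes a different route. Like the reduction of Aggarwal et al. [1], it turns the edges of a graph into records. It then argues that the cheapest groups of twelve records correspond to 4-cliques. That step is short, but it rests on the hardness of edge partition into 4-cliques, which Holyer [6] obtains from 3SAT by a substantial gadget construction. Our proof needs neither Holyer's theorem nor the argument about cliques. Its only outside ingredient is one of Karp's original NP-complete problems [7].

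The theorem can also be deduced from the hardness of binary 3-anonymity, but the work then lies in the cited result. Bonizzoni, Della Vedova and Dondi [3] prove APX-hardness using vertex cover gadgets and a long case analysis. Blocki and Williams [2] prove NP-hardness by reducing 1-in-3 SAT to another edge partition problem. We borrow one device from [3], where it appears as "jolly rows": identical spare records can be lent to other groups, while those left over form a group at no cost.

Matching problems have been used before for larger alphabets. Meyerson and Williams [10] use them for k-anonymity, with an alphabet that grows with the table. Xiao, Yi and Tao [12] use them for l-diversity, with at least four symbols (see [4] for further lower bounds on l-diversity). In [10, 12], elements are records and sets are attributes. Here both are records, and the α requirement forces them to be grouped together. This is why two symbols suffice.

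**Our Contributions:**

- We prove the hardness theorem of [11] directly from 3-dimensional matching, for all fixed α and k with 3 ≤ ⌈αk⌉ < k. The whole proof is in Section 3.
- As an independent supplement, Section 4 treats all fixed k ≥ 3 and 0 < α < 1. It also treats the model that protects every value of the sensitive attribute, for α = 0.5 and even k ≥ 6.

## 2 Problem Definition

We use the model of [11]. A data set D is a table of tuples, possibly with repetitions. It has a set Q of attributes called the *quasi-identifier*, and one further *sensitive attribute*. All entries are 0 or 1. A tuple is *sensitive* if its sensitive attribute is 1.

**Definition 1 (Local Recoding by Suppression)** A *recoding* replaces some entries in the attributes of Q by ∗. Its *cost* is the number of entries replaced.

**Definition 2 (Equivalence Class)** An *equivalence class* is a maximal collection of tuples that are identical on Q after recoding.

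For example, Table 2 has five classes. All tuples of a class E have the same set W of suppressed attributes. Hence E costs |E||W|, and the original tuples of E agree on Q outside W.

**Definition 3 ((α, k)-Anonymity)** Let 0 < α < 1. A recoding is *(α, k)-anonymous* if every class E has at least k tuples and at most ⌈α|E|⌉ sensitive tuples.

For fixed α and k, the decision problem is the following.

**(α, k)-ANONYMIZATION:** Given D and an integer C, does D have an (α, k)-anonymous recoding of cost at most C?

## 3 NP-Hardness

**Theorem 1** *Fix α and k such that r = ⌈αk⌉ satisfies 3 ≤ r < k. Then (α, k)-ANONYMIZATION is NP-hard for the alphabet {0, 1}. In particular, this holds for α = 0.5 and k = 12.*

**Proof:** We start from the following NP-complete problem [7].

**3-DIMENSIONAL MATCHING:** Given disjoint sets X₁, X₂, X₃ of equal size and a family of triples, each with one element from every Xᵢ, does some subfamily partition X₁ ∪ X₂ ∪ X₃?

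Replace each element of X₃ by r − 2 clones, both in X₃ and in every triple containing it. This does not change the answer. We now have a family 𝓕 of r-element subsets of a set X, and must decide whether some subfamily partitions X.

Let Q = X, and identify a subset of X with its 0/1 vector. The data set consists of

- one sensitive tuple {x} for each x ∈ X, and
- 2k non-sensitive copies of each A ∈ 𝓕.

Let C = k|X|. The construction takes polynomial time.

Suppose a subfamily partitions X. For each of its sets A, take the r singletons inside A and k − r copies of A, and suppress the attributes of A in these tuples. They become a class of size k with r sensitive tuples, at cost k|A|. The untouched tuples are non-sensitive, and each still occurs at least k times. So the recoding is (α, k)-anonymous and costs k|X|.

Conversely, suppose an (α, k)-anonymous recoding costs at most k|X|. Consider a class E containing a sensitive tuple. Let J be the set of elements whose singletons lie in E, and let W be the set of attributes suppressed in E. We claim that

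$$|E|\,|W| \ge k|J|, \quad\text{with equality only if } J\in\mathcal F. \tag{1}$$

*Case |J| = 1.* Besides its singleton, E contains a copy of some A ∈ 𝓕. These two tuples differ in at least r − 1 ≥ 2 attributes, so |E||W| ≥ 2k > k|J|.

*Case |J| ≥ 2.* The singletons in E disagree on every attribute of J. Thus J ⊆ W, and the inequality follows. If equality holds, then |E| = k and W = J. The α requirement now gives |J| ≤ r < k, so E contains a copy of some A ∈ 𝓕. This tuple agrees with the singletons outside W = J, so A ⊆ J. Since |A| = r ≥ |J|, we get J = A.

The sets J of these classes partition X, so the lower bounds in (1) add up to the whole budget k|X|. Equality therefore holds for each class, and the sets J form a partition of X by members of 𝓕. □

The paper [11] also considers the unrounded requirement of at most α|E| sensitive tuples per class. The same proof applies word for word with r = ⌊αk⌋, provided 3 ≤ r < k. Thus α = 0.5 is hard under both definitions for every fixed k ≥ 6.

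## 4 General Parameters and the General Model

This section is not needed for Theorem 1. It widens the range of parameters, at the price of starting from a graph problem. It also covers the *general* model of [11], in which every class E must have at least k tuples and each value of the sensitive attribute may occur at most α|E| times in E.

We use vertices as tuples and edges as attributes, as Liang and Yuan [9] do over a large alphabet with k equal to half the number of tuples. We pad the table so that all tuples have the same number of 1's.

**Theorem 2** *For the alphabet {0, 1}:*

*(a) (α, k)-ANONYMIZATION is NP-hard for every fixed k ≥ 3 and 0 < α < 1;*

*(b) the corresponding problem in the general model is NP-hard for α = 0.5 and every fixed even k ≥ 6.*

**Proof:** It is NP-complete to decide whether the 3q vertices of a graph H can be partitioned into triangles [5, problem GT11]. We first pass to partitions into k-cliques, whose hardness is known [8], by a standard step. Add k − 3 *layers*, each an independent set of q new vertices joined to all vertices outside that layer. The resulting graph G has n = kq vertices. In a partition of G into q cliques of size k, each clique meets each layer at most once, and hence exactly once. So such a partition exists if and only if H has a partition into triangles.

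Create one tuple for each vertex of G. For each edge, create an attribute that is 1 exactly at its endpoints. For each vertex v, create n − deg(v) ≥ 1 private attributes that are 1 only at v. These attributes form Q. On Q, every tuple has n ones and every attribute has at most two.

Consider b ≥ k vertices spanning e edges. Since b ≥ 3, their tuples disagree exactly on the attributes where at least one of them has a 1. The number of these attributes is

$$bn-e \;\ge\; bn-\binom b2 \;=\; \sum_{i=0}^{b-1}(n-i) \;\ge\; \sum_{i=0}^{k-1}(n-i) \;=:\; L.$$

All terms in the sums are positive, so the number equals L exactly when the vertices form a k-clique.

Set C = nL. If all classes have size at least k, then every tuple has at least L suppressions, and cost at most C forces every class to be a k-clique. Conversely, given a partition into k-cliques, suppress in each clique the attributes on which it disagrees. This costs C, and the private attributes keep different cliques in different classes.

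It remains to choose sensitive values for which every partition into k-cliques meets the α requirement. For (a), give all tuples the value 0. For (b), give the value 1 to the vertices of k/2 ≤ k − 3 layers and 0 to all others. Each clique of the partition then has k/2 tuples with each value. □

## 5 Conclusion

The NP-hardness of binary (α, k)-anonymization does not depend on edge partition theorems. For fixed parameters with 3 ≤ ⌈αk⌉ < k, it is enough to list the elements of a matching instance as sensitive tuples and its sets as repeated non-sensitive tuples. Every anonymization then costs at least k per element, and this bound is attained exactly when the instance has a solution.
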